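# On the Dynamics of Regularization Balance in Affine Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) is balanced when it reconstructs its data perfectly with the fewest possible active latent dimensions. Existing guarantees of balance concern minimizers of the energy. They do not say whether training finds one as a learned decoder variance falls to zero and the gradients diverge. We answer this question for the affine VAE trained by gradient flow on centered data of rank $r$ in $\mathbb R^d$, with latent dimension $r\le\kappa<d$ and with the encoder standard deviations as parameters. If the logarithm of the decoder variance is trained, almost every trajectory converges to a balanced solution that also recovers the data covariance. This proves the dimension-recovery conjecture of Dai and Wipf for this model. If the decoder standard deviation is trained instead, the conjecture fails: any number of active dimensions from $r$ to $\kappa$ survives on an open set of initializations. Finally, we take $\kappa>r$ and measure time on the scale set by stable step sizes. From almost every initialization, a slowly learned variance, started at a sufficiently small constant, reaches $\varepsilon$-balance in time $O(\log^2(1/\varepsilon))$. Every fixed variance in $(0,1]$ needs time $\Omega(1/\varepsilon)$.

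## 1. Introduction

Consider data $x\in\mathbb R^d$ with only $r<d$ degrees of freedom, where $r$ is unknown. A Gaussian VAE models such data using a latent vector $z\in\mathbb R^\kappa$ with prior $\mathcal N(0,I)$, a diagonal Gaussian encoder $q(z|x)$, and a Gaussian decoder with covariance $\gamma I$. One usually takes $\kappa>r$ and relies on training to switch off the surplus coordinates.

The paper *On the Regularization Balance in Autoencoder-Based Generative Models* (Anonymous, n.d.) calls the desired outcome **balanced regularization**: reconstruction is perfect, and a minimal set of coordinates carries information about $x$. Solutions that keep surplus coordinates are *under-regularized*. That paper shows that all local minima of the affine VAE at fixed $\gamma$ are global, and that they become balanced as $\gamma\to0$. It also argues that balance requires unbounded gradients (see also Dai et al., 2021). It proposes to cope with these by learning $\gamma$, in analogy with continuation methods for sparse recovery (Chartrand & Yin, 2008). The support for this proposal is experimental, which leaves two questions:

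(i) Does training with a learned $\gamma$ reach a balanced solution?

(ii) Is learning $\gamma$ provably better than fixing it?

Landscape results do not settle (i), whether for affine decoders (Dai et al., 2018; Lucas et al., 2019) or nonlinear ones (Zheng et al., 2022; Lu et al., 2025). Once $\gamma$ is free, the energy is unbounded below, and Koehler et al. (2022) show that it also tends to $-\infty$ along many under-regularized sequences. The outcome therefore depends on the dynamics.

Koehler et al. (2022) is the closest work on those dynamics. They treat the affine model with the encoder variances minimized out. Assuming that gradient flow exists and stays bounded, they prove that the part of the decoder outside the data subspace decays exponentially. They explicitly leave unproved the conjecture of Dai & Wipf (2019) that exactly $r$ encoder variances tend to zero, and they report some runs where it fails. Ichikawa & Hukushima (2024) analyze linear VAE training in a high-dimensional limit with noisy data and a prescribed KL weight, where this singular limit does not arise.

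We answer both questions for gradient flow on the affine VAE, with centered data, $r\le\kappa<d$, and encoder standard deviations trained directly. Section 2 sets up the dynamics. Section 3 shows that training $\log\gamma$ gives balance from almost every initialization, without assuming boundedness or convergence. Section 4 shows that training $\gamma^q$ for any $0<q\le\frac12$ can leave any number of surplus coordinates active. Section 5 proves an exponential gap in training time between a slowly learned variance and a fixed one when $\kappa>r$. Complete proofs are in the supplementary material that follows the references.

## 2. The Two Clocks of VAE Training

Let $x$ have mean zero and covariance $J\Sigma J^\top$. Here $J\in\mathbb R^{d\times r}$ has orthonormal columns, and $\Sigma\succ0$ has smallest eigenvalue $\lambda_{\min}$. We assume $1\le r\le\kappa<d$ throughout. The model is

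$$p(x|z)=\mathcal N(Wz,\gamma I),\qquad q(z|x)=\mathcal N(W_zx,\operatorname{diag}[s^2]).$$

We omit biases, which remain zero if initialized at zero. The encoder mean enters only through $V=W_zJ$. Let $w_j$ be the columns of $W$ and $v_j^\top$ the rows of $V$, and put

$$\sigma_j=s_j^2,\qquad D=\operatorname{diag}[\sigma],\qquad E=J-WV.$$

Up to a constant, twice the negative evidence lower bound is

$$L=R/\gamma+d\log\gamma+K,\tag{1}$$

with reconstruction error and KL term

$$R=\operatorname{tr}(E\Sigma E^\top)+\sum_j\sigma_j\|w_j\|^2,\qquad K=\operatorname{tr}(V\Sigma V^\top)+\sum_j(\sigma_j-1-\log\sigma_j).$$

A state $\theta=(W,V,\sigma)$ is **$\varepsilon$-balanced** if $R\le\varepsilon$ and there are $\kappa-r$ coordinates with

$$\|w_j\|^2+\|v_j\|^2+|1-\sigma_j|\le\varepsilon.$$

It is **balanced** if this holds with $\varepsilon=0$. In that case the other $r$ coordinates have $w_j\neq0$ and $\sigma_j=0$.

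The parameters $(W,W_z,s)$ follow the gradient flow of $L/2$ in a time variable $\tau$. The decoder variance follows

$$\frac{\mathrm d\gamma}{\mathrm d\tau}=\alpha\gamma^p(R/\gamma-d),\qquad \alpha>0,\quad 0\le p\le1.$$

For $p=1$ this is gradient flow in $\log\gamma$. For $p<1$ it is gradient flow in $\gamma^{(1-p)/2}$, so $p=0$ trains the decoder standard deviation. The constant $\alpha$ sets the relative learning rate. Initial points have $\sigma_j>0$ and $\gamma>0$, and "almost every" refers to Lebesgue measure.

A second clock $t$, defined by $\mathrm d\tau=\gamma\,\mathrm dt$, removes the singularity at $\gamma=0$. With dots denoting $t$-derivatives,

$$\dot W=E\Sigma V^\top-WD,\qquad \dot V=W^\top E\Sigma-\gamma V\Sigma,\tag{2}$$

$$\dot\sigma_j=-2\sigma_j\|w_j\|^2+2\gamma(1-\sigma_j),\tag{3}$$

$$\dot\gamma=\alpha\gamma^p(R-d\gamma).\tag{4}$$

Equations (2)–(3) are the gradient flow of $(R+\gamma K)/2$ in $(W,V,s)$.

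The clock $t$ measures cost. Near a balanced state, $L$ has curvature of order $1/\gamma$. A stable gradient step therefore has size $O(\gamma)$ and advances $t$ by $O(1)$, which makes $t$ the continuous analogue of an iteration count.

The clock $\tau=\int\gamma\,\mathrm dt$ measures how much pruning can have taken place. Indeed, (2)–(3) give

$$Q_j:=\|w_j\|^2-\|v_j\|^2-\sigma_j,\qquad \dot Q_j=2\gamma\,(v_j^\top\Sigma v_j+\sigma_j-1).\tag{5}$$

This is a balancing law of the kind studied by Du et al. (2018). A pruned coordinate has $Q_j=-1$, and the reconstruction gradient does nothing to move $Q_j$ there.

## 3. Sufficient Conditions for Almost Every Trajectory to Become Balanced

**Theorem 1.** *Let $r\le\kappa<d$, $p=1$ and $\alpha>0$. From almost every initial point, the solution of (2)–(4) exists for all $\tau\ge0$, and $(W,V,\sigma)$ converges to a balanced state. In the limit, the $r$ nonzero columns of $W$ are orthogonal, and*

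$$WW^\top=J\Sigma J^\top,\qquad V\Sigma V^\top+D=I.\tag{6}$$

*Moreover, $\gamma\sim1/(\alpha(d-r)t)$ and $R=O(1/t)$.*

Thus exactly $r$ encoder variances tend to zero and the others tend to one. The initialization need not be small, the eigenvalues of $\Sigma$ need not be distinct, and $\gamma$ need not move slowly.

For Gaussian data, (6) says that the generated distribution converges weakly to the data distribution and that the aggregate posterior converges to the prior. The energy has divergent sequences with the right support and the wrong distribution (Dai & Wipf, 2019; Koehler et al., 2022), but this flow almost never follows them.

The proof, in Sections A–E, shows that training approaches the set $\{WV=J\}$ and then moves along it to decrease

$$\Phi=\sum_{j\text{ active}}\log\|w_j\|^2+\operatorname{tr}(V\Sigma V^\top).\tag{7}$$

Reduction to a slow flow on a smooth manifold of minimizers is a known technique (Fenichel, 1979; Katzenberger, 1991; Li et al., 2022; Boursier et al., 2025). It does not apply directly here, because a coordinate is pruned by passing near $w_j=0,\ \sigma_j=0$, where $\{R=0\}$ is singular. The main work is to bound the trajectory globally and to control its passage through these singularities.

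## 4. Under-Regularized Limits and the Price of Exact Balance

The rate $R=O(1/t)$ is slow, but no treatment of $\gamma$ can give exact balance at a substantially better rate.

**Theorem 2.** *Let $\kappa>r$, and let $\gamma(t)$ be any positive continuous function, whether prescribed or produced by feedback. If a solution of (2)–(3) with all $\sigma_j(0)<1$ converges to a balanced state, then*

$$\int_0^\infty\gamma\,\mathrm dt=\infty\qquad\text{and}\qquad\int_0^\infty R\,\mathrm dt=\infty.$$

Training $\log\gamma$ produces a schedule that barely meets this requirement. The other rules in (4) miss it.

**Theorem 3.** *Let $r\le\kappa<d$, $0\le p<1$ and $\alpha>0$.*

*(a) From almost every initial point, $\gamma\to0$, $R\to0$, the parameters converge, and $\int_0^\infty\gamma\,\mathrm dt<\infty$. Thus the gradient flow ends at a finite value of $\tau$.*

*(b) For each $n\in\{r,\dots,\kappa\}$, there is a nonempty open set of initial points whose limits have $R=0$ and exactly $n$ vanishing encoder variances. Each of these $n$ coordinates has $w_j\ne0$ and $v_j\ne0$.*

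The dimension-recovery conjecture is therefore true for one parameterization of (1) and false for others. The case $p=0$ is the decoder parameterization analyzed by Koehler et al. (2022), although they treat the encoder variances differently.

## 5. Learning the Variance as an Exponential Speedup

In practice $\varepsilon$-balance suffices, and then the rule $p=0$ becomes useful. In the clock $t$, it trains $\log\gamma$ on $L$ at a constant rate while the other parameters descend $R+\gamma K$.

**Theorem 4.** *Let $r<\kappa<d$. There is $\gamma_*>0$, depending only on $\Sigma$ and the dimensions, with the following property. Fix $\gamma_0\in(0,\gamma_*]$. For almost every initial $(W,V,\sigma)$ there are $c,C>0$ such that, for all sufficiently small $\varepsilon$:*

*(a) If $\gamma$ is learned from $\gamma(0)=\gamma_0$, with $p=0$ and $\alpha=c/\log(1/\varepsilon)$, the state is $\varepsilon$-balanced for all $t\ge C\log^2(1/\varepsilon)$.*

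*(b) If $\gamma$ is fixed at any value in $(0,1]$, the state is not $\varepsilon$-balanced at any $t<c/\varepsilon$.*

A fixed variance must be $O(\varepsilon)$ to permit accurate reconstruction, and by (5) pruning then takes time $\Omega(1/\varepsilon)$. A learned variance prunes while it is still of constant size. This gap occurs in a model with no bad local minima, so continuation has a benefit separate from the choice of basin.

The obstruction for fixed $\gamma$ also applies to deep smooth networks. Suppose that the decoder begins with an affine layer with columns $w_j$, that the encoder mean ends with an affine layer with rows $v_j$ (biases included), and that $s$ does not depend on $x$. Then $R$ is invariant under $(w_j,v_j,s_j)\mapsto(aw_j,v_j/a,s_j/a)$. Differentiating at $a=1$ shows that the gradient flow of $(R+\gamma K)/2$ satisfies $\dot Q_j=2\gamma(\mathbb E z_j^2-1)\ge-2\gamma$. Hence

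$$\|w_j(t)\|^2\ge Q_j(0)-2\int_0^t\gamma.$$

If $Q_j(0)>0$ and $\gamma$ is fixed, column $j$ cannot vanish before time $Q_j(0)/(2\gamma)$. This is consistent with the CelebA experiment of Anonymous (n.d.), in which fixing $\gamma$ at its small learned value preserved reconstruction but worsened the match to the prior.

## 6. Discussion

For the affine VAE, the energy alone does not decide whether training ends in balance. The outcome depends on how much decoder variance accumulates along the way. Training $\log\gamma$ accumulates just enough for exact balance, while slow exponential decay gives approximate balance far sooner than a fixed variance.

The four theorems concern continuous-time training on the population energy. They do not cover finite step sizes, minibatch noise, or encoders parameterized by log-variances, and the convergence results require $\kappa<d$. For nonlinear networks we have proved only the obstruction in Section 5.

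## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

Anonymous. On the regularization balance in autoencoder-based generative models. Manuscript submitted to ICML, n.d.

Boursier, E., Pesme, S., and Dragomir, R.-A. A theoretical framework for grokking: Interpolation followed by Riemannian norm minimisation. Preprint, 2025.

Chartrand, R. and Yin, W. Iteratively reweighted algorithms for compressive sensing. *ICASSP*, 2008.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.

Dai, B., Wang, Y., Aston, J., Hua, G., and Wipf, D. Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. *JMLR*, 2018.

Dai, B., Wenliang, L., and Wipf, D. On the value of infinite gradients in variational autoencoder models. *NeurIPS*, 2021.

Du, S., Hu, W., and Lee, J. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

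Falconer, K. Differentiation of the limit mapping in a dynamical system. *J. London Math. Soc.*, 1983.

Fenichel, N. Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations*, 1979.

Güntürk, C. S. and Thao, N. Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements. Preprint, 2019.

Ichikawa, Y. and Hukushima, K. Learning dynamics in linear VAE: Posterior collapse threshold, superfluous latent space pitfalls, and speedup with KL annealing. *AISTATS*, 2024.

Katzenberger, G. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.*, 1991.

Koehler, F., Mehta, V., Zhou, C., and Risteski, A. Variational autoencoders in the presence of low-dimensional data: Landscape and implicit bias. *ICLR*, 2022.

Li, Z., Wang, T., and Arora, S. What happens after SGD reaches zero loss? A mathematical framework. *ICLR*, 2022.

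Lu, Y., Zhu, X., He, T., and Wipf, D. Sparse autoencoders, again? *ICML*, 2025.

Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

Meshulam, R. On products of contractions. *Discrete Math.*, 1996.

Panageas, I. and Piliouras, G. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. *ITCS*, 2017.

Zheng, Y., He, T., Qiu, Y., and Wipf, D. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

---

# Supplementary Material

Unmarked norms are Euclidean or Frobenius, and the positive constants $c,C$ may change between occurrences. A *strict saddle* is a critical point whose Hessian has a negative eigenvalue. We use three standard facts.

- **Łojasiewicz's theorem** (Absil et al., 2005). Let $H$ be real-analytic near an accumulation point of a curve $x(t)$. Suppose that $H$ decreases strictly whenever the curve moves, and that $\dot H\le-c\|\nabla H\|\|\dot x\|$ near that point. Then the curve converges to it. This includes gradient flows in smooth metrics.
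- **Saddle avoidance.** For a smooth gradient flow, the initial points that converge to strict saddles form a null set. This follows from the center-stable manifold theorem as in Panageas & Piliouras (2017).
- **Smoothness of the limit map** (Fenichel, 1979; Falconer, 1983). Suppose a smooth vector field has a manifold of equilibria whose transverse eigenvalues have negative real parts. Then the map sending a nearby point to the limit of its trajectory is smooth.

## A. Boundedness

**Lemma 1.** *Let $\gamma(t)>0$ be continuous, and let $\theta$ solve (2)–(3) on an interval where $R\le\bar R$. Then $\|\theta\|$ is bounded by a constant depending only on $\bar R$, $\Sigma$, the dimensions, and a bound on the initial point.*

*Proof.* The product $WV$ is bounded because $R$ is. By (3), $0<\sigma_j\le\max(1,\sigma_j(0))$. If $Q_j$ is very negative, then $v_j$ is large and (5) gives $\dot Q_j>0$. So $Q_j$ is bounded below, and

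$$\|v_j\|^2\le\|w_j\|^2+C.\tag{8}$$

For $B=W^\top W-VV^\top$, equation (2) gives

$$\dot B=-DW^\top W-W^\top WD+2\gamma V\Sigma V^\top.\tag{9}$$

**The encoder.** Define

$$F=\max_{S\subseteq\{1,\dots,\kappa\}}\ \max_{\|u\|\le1,\ \operatorname{supp}u\subseteq S}\ 2^{-|S|}\big(\|V^\top u\|^2-\|Wu\|^2\big).$$

Testing with a top left singular vector of $V$ gives

$$2^{-\kappa}\big(\|V\|_{\rm op}^2-\|WV\|^2/\|V\|_{\rm op}^2\big)\le F\le\|V\|_{\rm op}^2.$$

Hence $F$ and $\|V\|^2$ are comparable when either is large.

Suppose $F$ is large. Let $(S,u)$ attain the maximum, and put $b=-u^\top Bu=2^{|S|}F$. Then $\|Wu\|\le\|V^\top u\|\le\|V\|$.

We claim that $\|w_j\|\ge1$ for every $j\in S$. Otherwise (8) bounds $v_j$, and setting $u_j=0$ changes $b$ by at most $C(1+\|V\|)<b/2$. Removing $j$ from $S$ doubles the weight, which contradicts maximality.

Holding $u$ fixed, (9) and the claim give

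$$\dot b\le2\|V\|\sum_j\sigma_j\|w_j\|^2-2\gamma\lambda_{\min}b.$$

The function $F$ is locally Lipschitz. Where it is differentiable, its derivative is that of any maximizing term. So almost everywhere that $F$ is large,

$$\tfrac{\mathrm d}{\mathrm dt}\sqrt F\le C_1\sum_j\sigma_j\|w_j\|^2-\gamma\lambda_{\min}\sqrt F.$$

By (3), $\sigma_j\|w_j\|^2\le\gamma-\dot\sigma_j/2$. Therefore

$$\tfrac{\mathrm d}{\mathrm dt}\Big(\sqrt F+\tfrac{C_1}2\sum_j\sigma_j\Big)\le\gamma\big(C_1\kappa-\lambda_{\min}\sqrt F\big).$$

The right side is negative for large $F$, so $F$ and $V$ are bounded.

**The decoder.** Let $a$ be the resulting bound on $\|V\|^2$. Put $\tilde B=B-D$, $h(x)=(|x|-a)_+^2$, and $H=\sum_{i,j}h(\tilde B_{ij})$. Then

$$h'(\tilde B_{ij})=2w_i^\top w_j+O(1).$$

For $i\ne j$, the number $h'(\tilde B_{ij})$ is zero or has the sign of $w_i^\top w_j$. So the off-diagonal terms of (9) that involve $D$ contribute nonpositively to $\dot H$. Using (5) on the diagonal,

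$$\dot H\le4\gamma\Big(\|WV\Sigma^{1/2}\|^2+\sum_j\sigma_j\|w_j\|^2-\|W\|^2+C\Big)\le4\gamma(C-\|W\|^2).$$

Since $H$ is large exactly when $W$ is large, $W$ is bounded. ∎

Along (2)–(4), $L$ is nonincreasing and $K\ge0$. Hence

$$d\log\gamma\le L(0),\qquad R\le\gamma\,(L(0)-d\log\gamma).\tag{10}$$

Both $\gamma$ and $R$ are bounded, so Lemma 1 applies. Also $\dot\gamma\ge-\alpha d\gamma^{1+p}$. Every solution therefore exists for all $t$, with $\gamma>0$. For $p=1$, the same inequality gives $\gamma\ge(\gamma(0)^{-1}+\alpha dt)^{-1}$, so $\tau\to\infty$.

## B. Stationary Points and the Collapse of $\gamma$

Fix $\gamma>0$, and put $\Lambda=E\Sigma/\gamma$ and $N=\Lambda\Sigma^{-1}\Lambda^\top$. The matrix $N$ is symmetric, of rank at most $r$. At a critical point of $L$ in $(W,V,s)$, we have $\sigma_j=\gamma/(\gamma+\|w_j\|^2)$ and

$$V\Sigma=W^\top\Lambda,\qquad Nw_j=\Lambda v_j=\frac{w_j}{\gamma+\|w_j\|^2}.\tag{11}$$

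Suppose this critical point is not a strict saddle. Two conclusions follow.

**The nonzero columns are orthogonal, and their number $k$ is at most $r$.** If $w_i^\top w_j=\rho\ne0$ with $i\ne j$, then (11) forces the two columns to have the same squared norm $m$. Replace $(W,V)$ by $(WO,O^\top V)$, where $O$ rotates these two coordinates by an angle $\varphi$, and reoptimize $\sigma$. Both $E$ and $\operatorname{tr}(V\Sigma V^\top)$ are unchanged. Up to a constant, $L$ becomes

$$\log\big((\gamma+m)^2-\rho^2\sin^22\varphi\big).\tag{12}$$

This has negative second derivative at $\varphi=0$, a contradiction. The nonzero columns are thus orthogonal eigenvectors of $N$ with nonzero eigenvalues, so $k\le r$.

**If some column is zero, then $N\preceq I/\gamma$.** Such a coordinate has $v_j=0$ and $\sigma_j=1$. Perturbing it to $(w,v)$ changes $L$ at second order by $\|w\|^2/\gamma-2w^\top\Lambda v+v^\top\Sigma v$. The minimum over $v$ is $w^\top(I/\gamma-N)w$, which must be nonnegative.

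**Lemma 2.** *For $0\le p\le1$, almost every solution of (2)–(4) has $\gamma\to0$ and $R\to0$.*

*Proof.* At a critical point as above, either $k=r$ or some column is zero. In both cases

$$\operatorname{tr}N\le\sum_{w_j\ne0}\frac1{\gamma+\|w_j\|^2}+\frac{r-k}\gamma.$$

It follows that

$$\frac R\gamma=\gamma\operatorname{tr}N+\sum_j\frac{\|w_j\|^2}{\gamma+\|w_j\|^2}\le r<d.$$

Stationarity in $\gamma$ requires $R/\gamma=d$. So every critical point of $L$ in all its variables is a strict saddle.

Now suppose $\gamma(t_n)\ge c$ along a sequence $t_n\to\infty$. Since $\dot\gamma$ is bounded, $\gamma\ge c/2$ for a fixed length of time before each $t_n$. The inequality $\dot\sigma_j\ge2\gamma-C\sigma_j$ then bounds $\sigma_j(t_n)$ below. The trajectory thus has an accumulation point at which $L$ is analytic, and by Łojasiewicz's theorem it converges to a critical point. This happens only on a null set. Otherwise $\gamma\to0$, and (10) gives $R\to0$. ∎

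## C. A Bound on the Reconstruction Forces

Near $w_j=0,\ \sigma_j=0$, the force $\sigma_jw_j$ can be much larger than $\gamma$. We control its integral through the next lemma. It is a continuous-time analogue of results on arbitrary products of projections (Meshulam, 1996; Güntürk & Thao, 2019).

**Lemma 3.** *Let $G$ be symmetric positive definite, and let the vector $\xi=(\xi_1,\dots,\xi_m)$ be split into blocks. Suppose*

$$\dot\xi=-Gf+g,\qquad f=(a_1\xi_1,\dots,a_m\xi_m),$$

*with continuous scalar weights $a_i(t)\ge0$. Then on any interval starting at $t_0$,*

$$\int\|f\|\le C\Big(\|\xi(t_0)\|+\int\|g\|\Big),$$

*where $C$ does not depend on the weights or the interval.*

*Proof.* We use induction on $m$, the case of no blocks being trivial. The equation is linear, so variation of constants reduces the claim to $g=0$.

Put $|\xi|^2=\xi^\top G^{-1}\xi$. Its derivative is $-2\sum_i a_i\|\xi_i\|^2$. It suffices to find $\delta\in(0,1)$ and $C$ such that, if $|\xi(t_0)|=1$, then $\int\|f\|\le C$ for as long as $|\xi|^2\ge1-\delta$. Rescaling and summing a geometric series then gives the result.

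Let $b>0$ be a lower bound for $\max_i\|\xi_i\|$ on $\{|\xi|=1\}$, and let $\beta>1$ be a constant chosen below. Among the $m+1$ disjoint intervals $(\eta,\beta\eta]$ with $\eta=b\beta^{-1},\dots,b\beta^{-m-1}$, one contains none of the numbers $\|\xi_i(t_0)\|$. Fix this $\eta$. Call a block *small* if its initial norm is at most $\eta$, and *large* otherwise. At least one block is large. Take $\delta=\min(\frac12,b^2\beta^{-2m-2})$.

While all large blocks have norm at least $\eta$,

$$\sum_{i\text{ large}}\int a_i\|\xi_i\|\le\frac{\delta}{2\eta}\le\eta.$$

The small blocks satisfy an equation of the same form, with a principal submatrix of $G$ and with the large blocks as forcing. By induction they contribute at most $C_1\eta$ to $\int\|f\|$. Hence $\xi$ moves by at most $C_2\eta$, where $C_1$ and $C_2$ do not depend on $\beta$. Choose $\beta=C_2+2$. Then no large block can fall to norm $\eta$, so these bounds hold for as long as $|\xi|^2\ge1-\delta$. ∎

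For a set $S$ of latent coordinates, define

$$\xi=\big(E\Sigma^{1/2},(w_j)_{j\in S}\big),\qquad f=\big(E\Sigma^{1/2},(\sigma_jw_j)_{j\in S}\big).$$

Let $\Gamma$ be the differential of $\xi$ with respect to $(W,V)$. Then (2) reads

$$(\dot W,\dot V)=-\Gamma^\top f+g_S,\tag{13}$$

where $g_S$ consists of the terms $-\sigma_jw_j$ for $j\notin S$ and the term $-\gamma V\Sigma$.

The map $\Gamma$ is surjective wherever $\xi=0$. Indeed, there $W_{S^c}V_{S^c}=J$, so $V_{S^c}$ has rank $r$, and varying $W_{S^c}$ produces every variation of $E$.

**Lemma 4.** *Consider a bounded solution of (2)–(3) with $R\to0$. For every $\varepsilon>0$ there are $\delta>0$ and $T$ such that every interval $I\subset[T,\infty)$ with $\int_I\gamma\le\delta$ satisfies*

$$\int_I(\|E\|+\|WD\|)\,\mathrm dt\le\varepsilon.$$

*Proof.* Otherwise there are intervals $I_n$ starting at $t_n\to\infty$, with $\int_{I_n}\gamma\to0$, on which the integral exceeds $\varepsilon$. Pass to a subsequence with $(W,V)(t_n)\to(W^*,V^*)$, so that $W^*V^*=J$. Take $S=\{j:w_j^*=0\}$. The matrix $G=\Gamma\Gamma^\top$ at the limit point is positive definite.

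Shorten each $I_n$ so that the integral equals a small constant $\varepsilon'\le\varepsilon$. On $I_n$, the pair $(W,V)$ then stays within $C\varepsilon'+o(1)$ of the limit point.

For $j\notin S$, the norm $\|w_j\|$ is bounded below on $I_n$, and $\sigma_j(t_n)\le CR(t_n)\to0$. By (3),

$$\int_{I_n}\sigma_j\|w_j\|^2\le\tfrac12\sigma_j(t_n)+\int_{I_n}\gamma\to0.$$

Thus $\int_{I_n}\|g_S\|\to0$. Equation (13) gives

$$\dot\xi=-Gf+O\big((\varepsilon'+o(1))\|f\|+\|g_S\|\big),\qquad \xi(t_n)\to0.$$

For small $\varepsilon'$, Lemma 3 lets us absorb the term in $\|f\|$ and conclude that $\int_{I_n}\|f\|\to0$. Together with the bound on $g_S$, this forces the integral in the statement to tend to zero, although it equals $\varepsilon'$. ∎

Since $\|\dot\theta\|\le C(\|E\|+\|WD\|+\gamma)$, late pieces of the trajectory are asymptotically equicontinuous as functions of $\tau$. Also, $\int(\|E\|+\|WD\|)\,\mathrm dt$ is uniformly bounded over $\tau$-intervals of length at most one.

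In particular, $\int_0^t\|E\|\le C(1+\tau)$. As $E\to0$, this gives $\int_0^t\operatorname{tr}(E\Sigma E^\top)\le\tau/2+C$. Equation (3) gives $\int_0^t\sum_j\sigma_j\|w_j\|^2\le\kappa\tau+C$. Because $\kappa\le d-1$,

$$\int_0^t(R-d\gamma)\le C-\tau/2.\tag{14}$$

## D. Every Coordinate Settles

For a set $A$ of coordinates, let

$$\mathcal M_A=\{(W,V):WV=J,\ \ w_j\neq0\text{ exactly when }j\in A\}.$$

Take $S=A^c$ in (13). Surjectivity of $\Gamma$ shows that $\mathcal M_A$ is an analytic manifold whose normal space is the range of $\Gamma^\top$. Define $\Phi$ on it by (7), with the sum over $A$.

**Lemma 5.** *Consider a bounded solution of (2)–(3) with $R\to0$ and $\tau\to\infty$. There is a set $A$ such that:*

- *for $j\notin A$, $\sigma_j\to1$ and $w_j\to0$;*
- *for $j\in A$, $\sigma_j\to0$ and $\liminf\|w_j\|>0$.*

*Proof.* Put $A=\{j:\sigma_j\to0\}$.

Let $j\notin A$, and choose $b\in(0,\frac14)$ with $\limsup\sigma_j>2b$. While $\sigma_j\ge b$, we have $\|w_j\|\le\sqrt{R/b}=o(1)$. By Lemma 4, $\int\sigma_j\|w_j\|^2\,\mathrm dt=o(1)$ over any such late interval of $\tau$-length at most one. On that interval, $\sigma_j$ follows a solution of $\mathrm d\sigma/\mathrm d\tau=2(1-\sigma)$ up to $o(1)$.

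Starting from a late time with $\sigma_j\ge2b$, it therefore stays above $b$ for one unit of $\tau$ and ends above $2b$. Meanwhile $|1-\sigma_j|$ shrinks by the factor $e^{-2}$, up to an additive $o(1)$. Iterating gives $\sigma_j\to1$, and then $R\to0$ gives $w_j\to0$.

Next suppose that $w_i(\tau_n)\to0$ for some $i\in A$ and $\tau_n\to\infty$. By Lemma 4, a subsequence of the shifted paths on $[\tau_n,\tau_n+1]$ converges uniformly to a continuous path $(\bar W,\bar V)$ on $[0,1]$, with $\bar w_i(0)=0$.

For $j\in A$, view $\sigma_j\|w_j\|^2\,\mathrm dt$ as a measure on the shifted $\tau$-interval. By (3) and $\sigma_j\to0$, these measures converge weakly to $\mathrm d\tau$. For every $\eta>0$, Lemma 4 then gives

$$\int_0^1\frac{\mathrm d\tau}{\|\bar w_j\|+\eta}\le\limsup_n\int\sigma_j\|w_j\|\,\mathrm dt\le C.$$

So for almost every $\tau$, all the columns $\bar w_j$ with $j\in A$ are nonzero. Choose such a time $\tau_+$, and let $\tau_-$ be the last earlier time at which one of them vanishes. On $(\tau_-,\tau_+]$ the limit path lies in $\mathcal M_A$.

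Extend $\Phi$ from $\mathcal M_A$ to be constant along normals. Compute its change along the shifted trajectories over $[\tau',\tau_+]$, where $\tau'>\tau_-$, using (13). The term $-\Gamma^\top f$ contributes $o(1)$, because $\int\|f\|$ is bounded and $\Gamma$ annihilates the extended gradient on $\mathcal M_A$. The measures $g_S\,\mathrm dt$ converge to

$$-\big((\bar w_j/\|\bar w_j\|^2)_{j\in A},\ \bar V\Sigma\big)\,\mathrm d\tau.$$

Along the limit path we obtain

$$\Phi(\tau_+)-\Phi(\tau')=-\tfrac12\int_{\tau'}^{\tau_+}\|\nabla_{\mathcal M_A}\Phi\|^2\,\mathrm d\tau\le0.$$

But $\Phi(\tau')\to-\infty$ as $\tau'\downarrow\tau_-$, while $\Phi(\tau_+)$ is finite. This is a contradiction. ∎

## E. Proof of Theorem 1

Take $p=1$ and a solution covered by Lemma 2. Section A gives $\tau\to\infty$, so Lemma 5 supplies a set $A$. The left side of (14) is $\alpha^{-1}\log(\gamma/\gamma(0))$, so $\gamma\le Ce^{-\alpha\tau/2}$.

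**Step 1: the fast variables.** Write (2)–(3) as $\dot\theta=X_0(\theta)+\gamma X_1(\theta)$. Both fields are polynomial. The trajectory approaches a compact subset of

$$Z=\{\theta:(W,V)\in\mathcal M_A,\ \ \sigma_j=0\ (j\in A),\ \ \sigma_j>0\ (j\notin A)\},$$

which is a manifold of equilibria of $X_0$. With $S=A^c$, the vector $\omega=(\xi,\sigma_A)$ gives coordinates transverse to $Z$.

Near a compact subset of $Z$, the matrix $G=\Gamma\Gamma^\top$ is uniformly positive definite, and

$$\dot\xi=-Gf+O(\|\sigma_A\|+\gamma),\qquad \xi^\top f\ge c\|\xi\|^2,\qquad \dot G=O(\|\omega\|+\gamma).$$

By (3), each $\sigma_j$ with $j\in A$ is damped at a rate bounded below. Put $U=\xi^\top G^{-1}\xi+C_0\|\sigma_A\|^2$ with $C_0$ large. Then $U$ is comparable to $\|\omega\|^2$, and for small $\omega$ and $\gamma$,

$$\tfrac{\mathrm d}{\mathrm dt}\sqrt U\le-c\sqrt U+C\gamma.\tag{15}$$

This inequality does not use (4). In the present case $\dot\gamma/\gamma=\alpha(R-d\gamma)\to0$, so it gives

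$$\|\omega\|=O(\gamma).\tag{16}$$

**Step 2: the slow flow.** Setting $\gamma=0$ in (15) shows that $Z$ is exponentially attracting for $X_0$. Let $\Pi$ be its smooth limit map, and put $y=\Pi(\theta)$. Since $\Pi$ is constant along trajectories of $X_0$,

$$\frac{\mathrm dy}{\mathrm d\tau}=\partial\Pi(\theta)X_1(\theta)=Y(y)+O(\gamma),\qquad Y=(\partial\Pi\,X_1)|_Z.$$

On $Z$, the derivative $\partial\Pi$ fixes tangent vectors and annihilates the range of $\partial X_0$. That range contains the normal space of $\mathcal M_A$. For each $j\in A$, it also contains $\partial X_0/\partial\sigma_j$, whose only nonzero entries are $-w_j$ in column $j$ and $-2\|w_j\|^2$ in the coordinate $\sigma_j$.

Add these vectors, divided by $\|w_j\|^2$, to $X_1=(0,-V\Sigma,2(1-\sigma))$. This cancels the $\sigma_A$-components, and projecting out the normal space gives

$$Y=-\tfrac12\nabla_Z\Psi,\qquad\Psi=\Phi+2\sum_{j\notin A}(1-\sigma_j)^2.$$

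Put $\zeta=e^{-\alpha\tau/2}$ and $H(y,\zeta)=\Psi(y)+C_1\zeta^2$. For large $C_1$,

$$\mathrm dH/\mathrm d\tau\le-c(\|\nabla_Z\Psi\|+\zeta)^2.$$

Both $\|\nabla H\|$ and the speed of $(y,\zeta)$ are $O(\|\nabla_Z\Psi\|+\zeta)$. By Łojasiewicz's theorem, $y$ converges to some $y^*\in Z$, and so does $\theta$. Necessarily $Y(y^*)=0$.

**Step 3: the possible limits.** The Lagrange conditions for $\Phi$ on $\mathcal M_A$ give a multiplier $\Lambda$ with

$$V\Sigma=W^\top\Lambda,\qquad \Lambda v_j=w_j/\|w_j\|^2\quad(j\in A).$$

These are equations (11) with $\gamma=0$. In particular, $v_j=0$ for $j\notin A$.

Suppose $y^*$ is not a strict saddle of $\Psi$. Small rotations of two active coordinates preserve $\mathcal M_A$, so (12) with $\gamma=0$ shows that the active columns are orthogonal. As before, $|A|\le\operatorname{rank}N\le r$. Since $WV=J$, we have $|A|=r$, and the limit is balanced. Furthermore,

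$$V\Sigma V^\top=W^\top NW=I-D,\qquad J\Sigma J^\top=W(V\Sigma V^\top)W^\top=WW^\top.$$

This proves (6).

**Step 4: strict saddles attract only a null set.** The usual avoidance theorem does not apply, because the flow in $\tau$ is singular at $\gamma=0$. We use an invariant cone instead.

Let $y^*$ be a strict saddle, and use $(y,\omega)$ as coordinates near it. In these coordinates $X_0=(0,M(y,\omega)\omega)$ for a smooth matrix function $M$. Choose the inner product on $\omega$ so that $M(y^*,0)$ is strictly dissipative. Choose the coordinates on $Z$ to be orthonormal at $y^*$, so that $\partial Y(y^*)$ is symmetric.

Replace $\gamma$ by $\ell=\log\gamma+\frac\alpha2\sum_j\sigma_j$. By (3)–(4),

$$\frac{\mathrm d\ell}{\mathrm d\tau}=\alpha\Big(\kappa-d-\sum_j\sigma_j+\frac{\|E\Sigma^{1/2}\|^2}{\gamma}\Big).\tag{17}$$

Fix an integer $b$, a small closed neighborhood $\mathcal U$ of $y^*$, and a small $\bar\gamma$. Let $\mathcal T$ be the Borel set of states whose entire forward orbit satisfies

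$$\theta\in\mathcal U,\qquad\|\omega\|\le b\gamma,\qquad\gamma\le\bar\gamma.$$

Compare two such orbits at equal values of $\tau$, writing $\Delta$ for differences. While $|\Delta\ell|\le1$, their variances are comparable, and $|\Delta\log\gamma|\le C(|\Delta\ell|+\|\Delta y\|+\|\Delta\omega\|)$. Subtracting their equations and using $\|\omega\|\le b\gamma$ gives

$$\begin{aligned}
\tfrac{\mathrm d}{\mathrm d\tau}\Delta y&=(\partial Y(y^*)+o(1))\Delta y+O(\|\Delta\omega\|),\\
\tfrac{\mathrm d}{\mathrm d\tau}\|\Delta\omega\|&\le-\tfrac c\gamma\|\Delta\omega\|+C(\|\Delta y\|+\|\Delta\omega\|+|\Delta\ell|),\\
\big|\tfrac{\mathrm d}{\mathrm d\tau}\Delta\ell\big|&\le C(\|\Delta y\|+\|\Delta\omega\|)+o(1)|\Delta\ell|.
\end{aligned}$$

The constants may depend on $b$, and $o(1)$ tends to zero as $\mathcal U$ and $\bar\gamma$ shrink.

Split $\Delta y=\Delta y_++\Delta y_-$ along the positive and nonpositive eigenspaces of $\partial Y(y^*)$. Let $\nu$ be its smallest positive eigenvalue, and put $u=\|\Delta y_+\|$. Consider the cone

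$$u>0,\qquad\|\Delta y_-\|\le u,\qquad\|\Delta\omega\|\le\eta u,\qquad|\Delta\ell|\le u/\eta.$$

Choose $\eta$ small, and then shrink $\mathcal U$ and $\bar\gamma$. In particular arrange that $u\le\eta$, so that $|\Delta\ell|\le1$ in the cone. There we have

$$\tfrac{\mathrm d}{\mathrm d\tau}u\ge\tfrac\nu2u,\qquad
\tfrac{\mathrm d}{\mathrm d\tau}\|\Delta y_-\|\le\tfrac\nu4u,\qquad
\big|\tfrac{\mathrm d}{\mathrm d\tau}\Delta\ell\big|\le\tfrac\nu{4\eta}u.$$

On the face $\|\Delta\omega\|=\eta u$, the term with coefficient $-c/\gamma$ makes $\|\Delta\omega\|$ decrease. So the cone is forward invariant, and $u$ grows exponentially inside it. This is impossible for two orbits that remain in $\mathcal U$.

Consequently, each line parallel to a fixed unstable eigenvector meets $\mathcal T$ at most once. By Fubini's theorem, $\mathcal T$ is null.

For each $A$ and $b$, countably many of these neighborhoods cover the strict saddles with their interiors. By (16), a trajectory converging to a strict saddle lies in one of the corresponding sets $\mathcal T$ at some integer time $t$. The time-$t$ map is a diffeomorphism onto its image. The initial points of such trajectories therefore form a null set.

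**Step 5: the rates.** For the remaining trajectories, (16)–(17) give $\mathrm d\ell/\mathrm d\tau\to-\alpha(d-r)$. Also, $\gamma e^{-\ell}$ has a positive limit $a$. Hence $\frac{\mathrm d}{\mathrm dt}e^{-\ell}\to a\alpha(d-r)$, which gives $\gamma\sim1/(\alpha(d-r)t)$. Finally, $R=O(\|\omega\|)=O(\gamma)$. ∎

## F. Proofs of Theorems 2 and 3

**Theorem 2.** By (3), the quantity $(1-\sigma_j)e^{2\tau}$ is nondecreasing. It starts positive, so $\sigma_j\to1$ for a pruned coordinate forces $\tau\to\infty$. For an active coordinate $i$ we have $\sigma_i\to0$, and (3) gives

$$\int_0^tR\ge\int_0^t\sigma_i\|w_i\|^2=\int_0^{\tau(t)}(1-\sigma_i)\,\mathrm d\tau-\frac{\sigma_i(t)-\sigma_i(0)}2\longrightarrow\infty.\qquad∎$$

**Theorem 3(a).** Apply Lemma 2. For $p<1$, equation (4) gives

$$\int_0^t(R-d\gamma)=\frac{\gamma^{1-p}-\gamma(0)^{1-p}}{\alpha(1-p)}.\tag{18}$$

The right side is bounded below, so (14) bounds $\tau$. Lemma 4 then shows that $\theta$ has finite length, and hence converges. ∎

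**Theorem 3(b).** Take $|A|=n$ and a matrix $V_A\in\mathbb R^{n\times r}$ of rank $r$ with no zero row. Put $W_A=J(V_A^\top V_A)^{-1}V_A^\top$, which has no zero column. Set $(w_j,v_j,\sigma_j)=(0,0,1)$ for $j\notin A$. This defines a point of $Z$.

Start near this point, with $\rho=\|\omega(0)\|+\gamma(0)^{1-p}$ small. While the trajectory stays in a small fixed neighborhood and $\gamma$ stays small, (15) gives

$$\int_0^t\|\omega\|\le C(\rho+\tau).$$

In that neighborhood, $R\le\sum_{j\in A}\sigma_j\|w_j\|^2+C\|\omega\|^2$. If the neighborhood is small enough, (3) therefore yields

$$\int_0^tR\le(n+\tfrac12)\tau+C\rho.$$

Since $n<d$, equation (18) gives $\gamma^{1-p}+c\tau\le C\rho$. The length of the trajectory is then at most $C(\int\|\omega\|+\tau)\le C\rho$.

For small $\rho$, the trajectory never leaves the neighborhood, and it converges to a nearby point with $\omega=0$. That point has the stated properties. The conditions imposed on the initial point hold on a nonempty open set. ∎

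## G. Proof of Theorem 4

**Fixed variance.** For $\gamma\le1$, the quantity $R+\gamma K$ is nonincreasing, so $R\le R(0)+K(0)$. Lemma 1 bounds the trajectory uniformly in $\gamma$. Thus $\dot\sigma_j\ge2\gamma-C\sigma_j$, which implies $\sigma_j\ge c\gamma$ at all times.

At an $\varepsilon$-balanced state with $\varepsilon$ small, $WV$ is close to $J$. Since $V$ is bounded, some column has $\|w_j\|\ge c$. Hence $\varepsilon\ge R\ge c\gamma$.

At the same state, some coordinate has $|Q_j+1|\le\varepsilon$. Almost every initial point has $Q_j(0)\ne-1$ for all $j$, and (5) gives $|\dot Q_j|\le C\gamma$. Reaching the state therefore requires $t\ge c/\gamma\ge c'/\varepsilon$. This proves (b).

**Learned variance: the initial phase.** Take $\gamma_*<\lambda_{\min}/2$, and first hold $\gamma$ at $\gamma_0$. The trajectory is bounded, and its encoder variances are bounded below. For almost every initial point, it therefore converges to a critical point that is not a strict saddle.

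Section B applies to this limit. Some column is zero because $\kappa>r$, so $E\Sigma E^\top=\gamma_0^2N\preceq\gamma_0I$. If $k<r$, there is a unit vector $x$ in the range of $J$ orthogonal to all columns of $W$. It satisfies $x^\top E\Sigma E^\top x\ge\lambda_{\min}$, a contradiction. So the nonzero columns form a set $A$ of size $r$.

Put $\Omega=WW^\top+\gamma_0I$. Equation (11) gives $V=W^\top\Omega^{-1}J$ and $E=\gamma_0\Omega^{-1}J$, so $J\Sigma J^\top=\Omega N\Omega$. The nonzero columns are orthogonal, so each is an eigenvector of $J\Sigma J^\top$, with eigenvalue $\lambda_j=\gamma_0+\|w_j\|^2$. Consequently

$$E=\gamma_0J\Sigma^{-1},\qquad\sigma_j=\gamma_0/\lambda_j\quad(j\in A),\qquad(w_j,v_j,\sigma_j)=(0,0,1)\quad(j\notin A).$$

The norm of this limit is bounded in terms of $\Sigma$ and the dimensions alone.

Define

$$P=\sum_{j\notin A}\big(16\|w_j\|^2+16\|v_j\|^2+|1-\sigma_j|\big),$$

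and consider the conditions

$$\begin{gathered}
R\le1,\qquad\gamma\le2\gamma_0,\qquad P\le\gamma_0,\qquad\|w_j\|\le\gamma\quad(j\notin A),\\
\sigma_j\le C_1\gamma\quad(j\in A),\qquad\|E\Sigma^{1/2}\|\le C_2\gamma.
\end{gathered}\tag{19}$$

We choose $C_1$ large, then $C_2$ large, then $\gamma_*$ small, all depending only on $\Sigma$ and the dimensions. By continuous dependence on $\alpha$, there is a time $T_0$ with the following property for all small $\alpha$. At $T_0$, the learned trajectory lies within distance one of the above limit, satisfies (19) strictly, and has $\gamma(T_0)\in[\gamma_0/2,3\gamma_0/2]$.

**Learned variance: the conditions persist.** While (19) holds, Lemma 1 restarted at $T_0$ bounds $\theta$ independently of $C_1$ and $C_2$. For small $\gamma_*$, the product $W_AV_A$ is close to $J$. Since $|A|=r$, the smallest singular values of $W_A$ and $V_A$ are bounded below. Equations (2)–(3) give

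$$\begin{aligned}
\dot\sigma_j&\le-c\sigma_j+2\gamma&&(j\in A),\\
\tfrac{\mathrm d}{\mathrm dt}\|E\Sigma^{1/2}\|&\le-c\|E\Sigma^{1/2}\|+C(C_1+1)\gamma,\\
\tfrac{\mathrm d}{\mathrm dt}\|w_j\|&\le-\tfrac12\|w_j\|+CC_2\gamma\sqrt{\gamma_0}&&(j\notin A).
\end{aligned}$$

Also $\dot\gamma\ge-\alpha d\gamma$. With the constants chosen as above and $\alpha$ small, none of the last three conditions in (19) can be the first to fail. They imply $R\le C\gamma<1$, so the first condition cannot be either.

For $j\notin A$, we have $\frac12\le\sigma_j\le2$, and we may assume $8\|E\Sigma^{1/2}\|^2\le\gamma$. Young's inequality gives

$$\begin{aligned}
\tfrac{\mathrm d}{\mathrm dt}(\|w_j\|^2+\|v_j\|^2)
&=4w_j^\top E\Sigma v_j-2\sigma_j\|w_j\|^2-2\gamma v_j^\top\Sigma v_j\\
&\le-\tfrac12\|w_j\|^2-\gamma\lambda_{\min}\|v_j\|^2.
\end{aligned}$$

In addition, $\frac{\mathrm d}{\mathrm dt}|1-\sigma_j|\le-2\gamma|1-\sigma_j|+4\|w_j\|^2$ almost everywhere. Hence

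$$\dot P\le-c\gamma P.\tag{20}$$

Finally, put $\tilde\gamma=\gamma+\frac\alpha2\sum_{j\in A}\sigma_j$. For small $\alpha$, we have $\gamma\le\tilde\gamma\le1.1\gamma$. By (3), (4) and (19),

$$\dot{\tilde\gamma}\le\alpha(r-d+C\gamma)\gamma\le-\alpha\tilde\gamma/4.\tag{21}$$

Inequalities (20) and (21) preserve the remaining two conditions. So (19) holds for all $t\ge T_0$.

**Learned variance: the rate.** The lower bound $\gamma(t)\ge\frac12\gamma_0e^{-\alpha d(t-T_0)}$ gives $\int_{T_0}^t\gamma\ge c/\alpha$ once $t\ge T_0+1/(\alpha d)$. From then on, (20) and (21) yield

$$P\le e^{-c/\alpha},\qquad R\le Ce^{-\alpha(t-T_0)/4}.$$

Take $\alpha=c'/\log(1/\varepsilon)$, with $c'>0$ any sufficiently small constant. Both quantities are then at most $\varepsilon$ for all $t\ge C\log^2(1/\varepsilon)$. This proves (a). ∎
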